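# Equidistant Training Data Are Optimal in Every Unitarily Invariant Norm for Unbiased Trigonometric Learning on the Circle with Completely Monotone Noise Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Ogawa characterized the optimal sample points for trigonometric polynomial networks under uncorrelated noise. We solve the problem on the circle when the noise also has a correlated part whose covariance is a completely monotone function of the squared chordal distance. This class includes Gaussian and Matérn covariances of any range. For every order and every sample size at least the model dimension, equidistant points minimize every unitarily invariant norm of the error covariance among unbiased linear methods. When the uncorrelated part is nonzero, we also give a necessary and sufficient condition for minimum generalization error, and show that for Gaussian noise no sequential or nonlinear method has smaller worst-case error. The results extend to several variables for a particular product covariance and sample sizes satisfying a divisibility condition. They fail for general product covariances.

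## 1 Introduction

In supervised learning, an unknown function is estimated from noisy values, and the accuracy depends on where the values are taken. Choosing these locations is called active learning. One may optimize all locations together (Fedorov [5]) or one at a time (MacKay [6]). This paper concerns optimality of the whole set.

For trigonometric polynomials and uncorrelated noise, Sugiyama and Ogawa [9] proved that the generalization error is minimized exactly when the sampling operator satisfies $A^*A=MI$. With correlated noise, both the noise covariance and the best learning operator depend on the sample points, and their condition is no longer sufficient.

Results for correlated noise are mostly asymptotic (Sacks and Ylvisaker [7]), or exact for special low-dimensional models (e.g. Dette et al. [3]). The closest one is due to Dette et al. [4], who showed that the continuous uniform design is optimal for cosine regression with periodic covariances. It does not identify the best $M$ points. Xu and Shen [11] evaluated the risk of random, equidistant and jittered trigonometric samples.

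For estimating only the mean of a function, equidistant points are known to be optimal on periodic Sobolev classes (see Zhensykbaev [12]). With equal weights, they are optimal for all completely monotone kernels, by the energy theorem of Cohn and Kumar [2].

Here we treat that whole class of kernels, with arbitrary model order and arbitrary unbiased learning operators. We need no oversampling and no restriction on the correlation length. Moreover, we bound all partial sums of the eigenvalues of the error covariance, of which the generalization error is only the last.

Two ideas are borrowed. Dividing by a polynomial that vanishes at the distances of the optimal configuration comes from [2]. Handling weights of arbitrary sign through a trace inequality is in the spirit of Vybíral [10]. The main new ingredient is a majorization inequality for sums of projections (Lemma 2).

## 2 Formulation of supervised learning

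We use the framework of [9] with a more general noise model.

### 2.1 Supervised learning as an inverse problem

Let the target $f$ belong to a Hilbert space $H$ of dimension $\mu$. Sample points $x_1,\dots,x_M$, not necessarily distinct, define the sampling operator $Af=(f(x_m))_{m=1}^M$. We observe
$$y=Af+n,$$
where $n$ has mean zero and covariance matrix $Q$. A linear learning operator $X$ gives the result $f_0=Xy$. It is *unbiased* if $XA=I$. In that case the error covariance and the generalization error are
$$C=XQX^*,\qquad J_G=E_n\|f_0-f\|^2=\operatorname{tr}C. \tag{1}$$

### 2.2 Learning criterion and model

For injective $A$, projection learning chooses the unbiased $X$ that minimizes $J_G$. We optimize over the sample points and unbiased $X$ jointly.

**Definition 1 (Trigonometric polynomial space)** For positive integers $N_1,\dots,N_L$, the space $H$ is spanned by the functions $e^{ik\cdot x}$ on $(\mathbb R/2\pi\mathbb Z)^L$ with $|k_l|\le N_l$ for each $l$. These functions are taken to be orthonormal.

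Write $x=(x',\xi)$, where $\xi$ is the last coordinate, and put $N=N_L$. Let $H'$ be the corresponding space in $x'$, with dimension $\kappa$ and reproducing kernel $K'$. Then $\mu=\kappa(2N+1)$. **On the circle ($L=1$) we have $x=\xi$, $\kappa=1$ and $K'=1$.**

For $l\in\mathbb Z$, define $V_l:H'\to\mathbb C^M$ by
$$(V_lu)_m=u(x_m')e^{il\xi_m}.$$
Thus $A=(V_{-N},\dots,V_N)$. We have $V_l=U^lV_0$ with $U=\operatorname{diag}(e^{i\xi_m})$, so $V_k^*V_l$ depends only on $l-k$.

**Definition 2 (Completely monotone noise)** The noise is completely monotone if
$$Q_{mm'}=\sigma^2\delta_{mm'}+K'(x'_m,x'_{m'})\,\rho(\xi_m-\xi_{m'}), \tag{2}$$
where $\sigma^2\ge0$ and
$$\rho(\xi)=\sum_{\nu\ge0}\gamma_\nu t^\nu,\qquad t=\cos^2(\xi/2),\qquad \gamma_\nu\ge0,\qquad\sum_\nu\gamma_\nu<\infty. \tag{3}$$

The squared chordal distance is $4(1-t)$. Hence Eq.(3) describes the continuous completely monotone functions of that quantity. Write $\rho=\sum_l\lambda_le^{il\xi}$, so that
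$$Q=\sigma^2I+\sum_l\lambda_lV_lV_l^*.$$
Let $\nu^*\in[N,\infty]$ be the supremum of $N$ and all $\nu$ with $\gamma_\nu>0$. The setting of [9] is $\rho=0$.

## 3 Active learning in trigonometric polynomial space

Let $M=\kappa P$ with an integer $P\ge2N+1$. On the circle this allows every $M\ge\mu$. The *equidistant design* has $P$ equally spaced values in the last coordinate and $2N_l+1$ equally spaced values in each other coordinate $l$. Put
$$\Lambda_k=\frac{\sigma^2}{M}+\sum_{q\in\mathbb Z}\lambda_{k+qP}\qquad(|k|\le N).$$
Let $\theta_1^\circ\ge\dots\ge\theta_\mu^\circ$ list these numbers, each repeated $\kappa$ times.

**Theorem 1** *Assume that the noise is completely monotone and that $M=\kappa P$ with $P\ge2N+1$.*

*(i) For any $M$ sample points and any unbiased $X$, the eigenvalues $\theta_1\ge\dots\ge\theta_\mu$ of $C$ satisfy*
$$\theta_1+\dots+\theta_i\ \ge\ \theta^\circ_1+\dots+\theta^\circ_i\qquad(1\le i\le\mu). \tag{4}$$

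*(ii) Let $R=\min(N+\nu^*,P-1)$, and suppose that*
$$V_0^*V_0=MI,\qquad V_0^*V_j=0\quad(1\le j\le R). \tag{5}$$
*Then $X=A^*/M$ is unbiased and gives equality in Eq.(4) for all $i$. The equidistant design satisfies Eq.(5). Hence it minimizes every unitarily invariant norm of $C$, and*
$$\min J_G=\frac{\sigma^2\mu}{M}+\kappa\sum_{|k|\le N}\sum_{q\in\mathbb Z}\lambda_{k+qP}. \tag{6}$$

*(iii) If $\sigma^2>0$, projection learning attains Eq.(6) if and only if Eq.(5) holds.*

All proofs are in the Appendix. For $\rho=0$ we have $R=2N$, and Eq.(5) is exactly $A^*A=MI$. In general, Eq.(5) imposes the same identity on a larger frequency range, determined by the noise. Besides $J_G$, part (ii) covers the largest error variance in any direction and all Schatten norms of $C$. On the circle the condition is explicit.

**Corollary 1** *Let $L=1$, $M\ge\mu$, and let the noise be completely monotone with $\sigma^2>0$. Sample points are optimal for $J_G$ if and only if*
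$$\sum_{m=1}^Me^{ijx_m}=0\qquad\text{for }1\le j\le\min(N+\nu^*,M-1).$$
*If $\rho$ is not a trigonometric polynomial, the only optimal sets consist of $M$ equidistant points.*

The mechanism is as follows. With $\|\cdot\|_F$ the Frobenius norm, the number
$$a_l=\kappa^{-1}\|XV_l\|_F^2$$
measures how much of frequency $l$ passes into the learning result, and
$$J_G=\sigma^2\|X\|_F^2+\kappa\sum_l\lambda_la_l. \tag{7}$$
For the equidistant design with $X=A^*/M$, this number is $a_l^\circ=1$ if $l$ is congruent modulo $P$ to an element of $[-N,N]$, and $a_l^\circ=0$ otherwise. Other designs can reduce individual $a_l$. However, they cannot reduce any binomial average of them.

**Lemma 1** *Let $N\ge0$, $P\ge\max(3,2N+1)$, $M=\kappa P$ and $XA=I$. For every integer $\nu\ge0$,*
$$e_\nu:=4^{-\nu}\sum_{|l|\le\nu}\binom{2\nu}{\nu+l}(a_l-a_l^\circ)\ \ge\ 0. \tag{8}$$
*If $\nu>N\ge1$ and $e_\nu=0$, then $a_l=0$ for $N<|l|\le\min(\nu,P-N-1)$.*

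The optimal learning result is $f_0(x)=M^{-1}\sum_my_mK(x,x_m)$, where $K$ is the reproducing kernel of $H$. This is the fast formula of [9]. Neither it nor the equidistant design requires knowledge of $\sigma^2$ or $\rho$.

For Gaussian noise, the restrictions to fixed designs and to unbiased linear learning can both be removed.

**Corollary 2** *In Theorem 1, let $\sigma^2>0$ and let the noise be circular complex Gaussian. Allow each sample point to depend on earlier observations, and allow any measurable learning rule $\hat f$. Then, for every $p\ge1$,*
$$\inf\ \sup_{f\in H}E\|\hat f-f\|^{2p}=E\Big(\sum_{i=1}^\mu\theta_i^\circ\zeta_i\Big)^p,$$
*where the $\zeta_i$ are independent standard exponential variables. The equidistant design with $X=A^*/M$ attains the infimum.*

## 4 Examples

In this section, we describe covariances covered by Theorem 1, compare two sampling schemes, and show limits of the result.

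**Covariances.** Since $e^{-s(1-t)}$ has nonnegative Taylor coefficients in $t$, every finite positive mixture of these functions satisfies Eq.(3). By Schoenberg's theorem [8], this covers the restriction to a circle of any continuous isotropic covariance that is valid in all Euclidean dimensions. Gaussian, Matérn and rational quadratic covariances are examples.

Wrapped covariances are covered by Jacobi's triple product,
$$\sum_lq^{l^2}e^{il\xi}=\prod_{j\ge1}(1-q^{2j})\big((1-q^{2j-1})^2+4q^{2j-1}t\big)\qquad(0<q<1).$$
Hence Eq.(3) holds for every summable spectrum that is a positive mixture of the sequences $q^{l^2}$. This includes $\lambda_l=(a^2+l^2)^{-\alpha}$ with $a>0$ and $\alpha>1/2$, and $\lambda_l=r^{|l|}$ with $0<r<1$.

**Comparison.** Let $L=1$ and let $M$ be a multiple of $\mu$. The following two schemes from [9] both satisfy $A^*A=MI$.

- **(A)** Sample once at each of $M$ equidistant points. The error is given by Eq.(6).
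- **(B)** Sample $M/\mu$ times at each of $\mu$ equidistant points. Every $V_l$ is then a unimodular multiple of some $V_k$ with $|k|\le N$. So $a_l=1$ for all $l$, and $J_G=\sigma^2\mu/M+\rho(0)$.

Take $N=100$, $M=2010$, $\sigma^2=1$, and $\lambda_l$ proportional to $0.999^{|l|}$ with $\rho(0)=1$. The formulas give $J_G\approx0.227$ for (A) and $J_G=1.1$ for (B).

**Limits.** The assumptions on the noise cannot simply be dropped.

**Proposition 1**

*(a) Let $L=1$, $M\ge3N+3$ and $\rho(\xi)=\cos M\xi$. For small $\sigma^2$, the equidistant design does not minimize $J_G$.*

*(b) Let $L=2$ and $M=\mu$, and let the correlated part of the noise have covariance $\rho(\xi^{(1)})\rho(\xi^{(2)})$ with $\rho(\xi)=e^{\cos\xi}$. Then no design with $A^*A=MI$ minimizes $J_G$.*

## 5 Conclusion

Under completely monotone noise on the circle, equidistant sampling is optimal among unbiased linear methods for every sample size $M\ge\mu$ and every unitarily invariant norm of the error covariance. For $\sigma^2>0$, we characterized all designs with minimum generalization error. In several variables, the same holds for the covariance in Eq.(2) when $M$ is a multiple of $\kappa$. We have not treated the determinant of $C$, which is not a norm.

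## Appendix: Proofs

We use three standard facts from [1, Chapters II–IV].

- The sum of the $k$ largest eigenvalues of a positive semidefinite matrix is at least the trace of its compression to any subspace of dimension at most $k$ (Ky Fan).
- If one vector majorizes another, the sum of any convex function over its entries is at least as large.
- The inequalities in Eq.(4) imply the corresponding inequality for every unitarily invariant norm.

In A.1–A.3 we assume the hypotheses of Lemma 1 and put
$$w=2N+1,\qquad g=\min(w,P-w),\qquad B=P-g.$$
Even real trigonometric polynomials $\varphi=\sum_j\varphi_je^{ij\xi}$ are identified with polynomials in $t$. Define
$$b_j=\sum_{|k|\le N}(a_{j+k}-a^\circ_{j+k}),\qquad \Delta(\varphi)=\sum_j\varphi_jb_j.$$
Unbiasedness gives $a_l=a_l^\circ=1$ for $|l|\le N$. In particular, $b_0=0$.

### A.1 An inequality for sums of projections

Let $d=(d_s)_{s\in\mathbb Z}$ be nonnegative and finitely supported. Put
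$$|d|=\sum_sd_s,\qquad\Phi_d=\Big|\sum_sd_se^{is\xi}\Big|^2,\qquad c_a=\sum_{s=a-g+1}^{a}d_s,\qquad\bar c_a=\sum_qc_{a+qP}.$$
Call $d$ *balanced* if $\bar c$ takes its minimum on every residue class modulo $P$ that contains at least two points of the support of $c$. If $g=0$, then $c=0$ and every $d$ is balanced.

**Lemma 2** *If $d$ is balanced, then $\Delta(\Phi_d)\ge0$.*

**Proof.** The determinant of $(V_0,\dots,V_{P-1})$ is analytic in the sample points and nonzero at the equidistant design. Hence it is nonzero on a dense set. When $A$ is perturbed to $\tilde A$, we can replace $X$ by $(X\tilde A)^{-1}X$. By continuity, we may therefore assume that the determinant is nonzero. The ranges of any $P$ consecutive $V_l$ then form a direct sum equal to $\mathbb C^M$.

*Step 1: reduction to orthogonal projections.* For $\varepsilon>0$, let
$$A_s=U^sA,\qquad S=\varepsilon I+\sum_sd_sA_sA_s^*,\qquad Y_s=S^{-1/2}A_s,\qquad Z_s=XU^{-s}S^{1/2}.$$
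Then $Z_sY_s=I$ and $\sum_sd_sY_sY_s^*\le I$. Let $\Pi_s$ be the orthogonal projection onto the range of $Y_s$, and let $T=\sum_sd_s\Pi_s$. Since $\Pi_s=Y_sZ_s\Pi_s$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}T^2=\sum_sd_s\operatorname{tr}(TY_sZ_s\Pi_s)\le\Big(\sum_sd_s\|TY_s\|_F^2\Big)^{1/2}\Big(\sum_sd_s\|Z_s\|_F^2\Big)^{1/2}.$$
The first sum on the right is at most $\operatorname{tr}T^2$. Therefore
$$\operatorname{tr}T^2\le\sum_sd_s\|Z_s\|_F^2=\kappa\sum_{s,s'}d_sd_{s'}\sum_{|k|\le N}a_{s'-s+k}+\varepsilon|d|\,\|X\|_F^2. \tag{9}$$

*Step 2: a band structure.* Let $E_l$ be the range of $S^{-1/2}V_l$. We construct projections $\Pi'_s$ and $\kappa$-dimensional spaces $W_a$ such that
$$\operatorname{range}\Pi'_s=W_s\oplus\dots\oplus W_{s+g-1}. \tag{10}$$
If $g=w$, take $\Pi_s'=\Pi_s$ and $W_a=E_{a-N}$. Otherwise $g=P-w$, and we take
$$\Pi'_s=I-\Pi_s,\qquad W_a=(E_{a+N+2-P}+\dots+E_{a+N})^\perp.$$
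For $s\le a\le s+g-1$, the indices in this sum include $s-N,\dots,s+N$. Thus $W_a\subset\operatorname{range}\Pi'_s$.

To see independence, suppose that $\sum_{a=s}^{s+g-1}u_a=0$ with $u_a\in W_a$, and that $u_{a_0}$ is the first nonzero term. All later terms are orthogonal to $E_{a_0+N+1}$, hence so is $u_{a_0}$. Then $u_{a_0}$ is orthogonal to $P$ consecutive spaces $E_l$ and vanishes, a contradiction. Counting dimensions gives Eq.(10).

*Step 3: majorization.* Let $T'=\sum_sd_s\Pi'_s$. Arrange its eigenvalues in decreasing order and split them into $P$ consecutive groups of size $\kappa$. Let $\tau_1\ge\dots\ge\tau_P$ be the group means. Their sum is $g|d|=\sum_{a\bmod P}\bar c_a$.

For a set $\mathcal I$ of $k\le P$ integers, put $W=\sum_{a\in\mathcal I}W_a$. Ky Fan's inequality and Eq.(10) give
$$\kappa(\tau_1+\dots+\tau_k)\ge\sum_sd_s\dim(W\cap\operatorname{range}\Pi'_s)\ge\kappa\sum_{a\in\mathcal I}c_a. \tag{11}$$

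Let $k_0$ be the number of residue classes on which $\bar c$ exceeds its minimum. Each contains exactly one point of the support of $c$. By Eq.(11), the partial sums of $\tau$ dominate those of the decreasing rearrangement of $\bar c$ for $k\le k_0$. On $k_0\le k\le P$, the former are concave in $k$, the latter are affine, and they agree at $k=P$. Hence $\tau$ majorizes $\bar c$.

Apply the convex function $z^2$ if $T=T'$, and $(|d|-z)^2$ if $T=|d|I-T'$. In both cases,
$$\operatorname{tr}T^2\ge\kappa\sum_{a\bmod P}\Big(\sum_{s:\ a\in s+[-N,N]\bmod P}d_s\Big)^2=\kappa\sum_{s,s'}d_sd_{s'}\sum_{|k|\le N}a^\circ_{s'-s+k}.$$
Combine this with Eq.(9) and let $\varepsilon\to0$. ∎

### A.2 Division by the Fejér kernel

The Dirichlet and Fejér kernels factor as
$$D=\sum_{|k|\le N}e^{ik\xi}=\prod_{i=1}^N4\Big(t-\cos^2\frac{\pi i}{w}\Big),\qquad F=\sum_{|j|<P}(P-|j|)e^{ij\xi}=\prod_{i=1}^{P-1}4\Big(t-\cos^2\frac{\pi i}{P}\Big).$$
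Their zeros in $t$ are nonnegative, so $1/D$ and $1/F$ have nonnegative coefficients when expanded in powers of $1/t$. It follows that the quotient of $t^\nu$ by $D$ or by $F$ has nonnegative coefficients in $t$.

**Lemma 3** *Let $h=\sum_jh_je^{ij\xi}$ be the remainder of $t^\nu$ on division by $F$, so that $h_j=0$ for $|j|\ge P-1$. Then:*

*(a) $\omega_j:=h_{j-1}-2h_j+h_{j+1}\ge0$ for $P/2\le j\le P-1$.*

*(b) The $P$-periodization of the Fourier coefficients of $t^\nu$ is nonincreasing on $0\le j\le P/2$. So is $h_j+h_{P-j}$.*

*(c) If $g\ge1$, then $h_j\ge(P-j)h_B/g$ for $0\le j\le B$.*

**Proof.** (a) Let $\omega_j(\varphi)$ denote the same second difference for the remainder of any polynomial $\varphi$. The Fourier coefficients of $F$ are affine on $[0,P]$. Hence
$$\omega_j(2\cos\xi\cdot\varphi)=\omega_{j-1}(\varphi)+\omega_{j+1}(\varphi)\quad(1\le j\le P-1),\qquad\omega_P(\varphi)=0.$$
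This is the Chebyshev recurrence, and it gives
$$\omega_{P-k}(\varphi)=\omega_{P-1}(u_k\varphi),\qquad u_k=\frac{\sin k\xi}{\sin\xi}=\prod_{i=1}^{k-1}4\Big(t-\cos^2\frac{\pi i}{2k}\Big).$$
Now $\omega_{P-1}(\psi)$ is the Fourier coefficient of index $P-2$ of the remainder of $\psi$. It equals four times the coefficient of $t^{-1}$ in the expansion of $\psi/F$ at infinity.

It therefore suffices to show that $u_k/F$ has nonnegative coefficients in $1/t$ when $2k\le P$. For $i<k$, pair the zero $z_i=\cos^2(\pi i/2k)$ of $u_k$ with the zero $z_i'=\cos^2(\pi i/P)$ of $F$. Since $z_i'\ge z_i\ge0$, the factor
$$\frac{t-z_i}{t-z_i'}=1+\frac{z_i'-z_i}{t-z_i'}$$
has nonnegative coefficients. So do the reciprocals of the unpaired factors of $F$.

(b) The periodization is obtained from the indicator of $P\mathbb Z$ by $\nu$ convolutions with $(1,2,1)/4$. Let $p$ be even, $P$-periodic and nonincreasing on $[0,P/2]$, and put $v_j=p_j-p_{j+1}$. Then $v_{-1}=-v_0$. Also, $v_{\lfloor P/2\rfloor}$ equals $0$ for odd $P$ and $-v_{P/2-1}$ for even $P$. Thus $v_{j-1}+2v_j+v_{j+1}\ge0$ for $0\le j<\lfloor P/2\rfloor$, and convolution preserves monotonicity.

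The polynomial $t^\nu-h$ vanishes at $\xi=2\pi i/P$ for $1\le i<P$, so its periodized coefficients are constant. The periodized coefficients of $h$ are $h_j+h_{P-j}$, which proves the second assertion.

(c) Interpolate the sequence $h_j$ linearly to a function $\tilde h$. By (a), it is convex on $[P/2,P]$, and $\tilde h(P)=0$. Hence $\tilde h(z)/(P-z)$ is nonincreasing on $[P/2,P)$. This proves the claim for $j\ge P/2$. It also shows that $\chi:=\tilde h(P/2)/(P/2)$ satisfies $\chi\ge h_B/g$.

For $j<P/2$, (b) gives $h_j+h_{P-j}\ge2\tilde h(P/2)=P\chi$, while convexity gives $h_{P-j}\le j\chi$. Therefore $h_j\ge(P-j)\chi$. ∎

### A.3 Proof of Lemma 1

We first prove that
$$\Delta(t^\nu)\ge0\qquad(\nu\ge0). \tag{12}$$
We have $t^\nu=\Phi_d$ for $d_s=2^{-\nu}\binom\nu s$, so Lemma 2 settles the case $g=0$. For $g\ge1$ we use three families of balanced sequences.

*First family.* The polynomial $Ft^i$ equals $\Phi_d$, where $d$ is the convolution of the indicator of $[0,P-1]$ with a binomial sequence. Then $\bar c$ is constant, so $\Delta(Ft^i)\ge0$. It remains to prove $\Delta(h)\ge0$ for the remainder $h$ in Lemma 3.

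*Second family.* Let $d$ be the indicator of $\{0,j\}$ with $1\le j\le B$. Then $c$ is supported in $[0,P-1]$, so $d$ is balanced. Lemma 2 gives
$$b_j+b_{-j}\ge0\qquad(1\le j\le B). \tag{13}$$

*Third family.* For $1\le r<g$, put
$$\beta=1-\frac{g-r}{\min(g,B-r)}.$$
Since $B\ge g$, we have $0\le\beta<1$. Let $d^{(r)}$ equal $1$ on $[0,r-1]\cup[B,B+r-1]$, equal $\beta$ on $[r,B-1]$, and vanish elsewhere.

The values of $\bar c$ are the masses that $d^{(r)}$ gives to cyclic windows of $g$ consecutive residues. According to the starting point of the window:

- If it lies in $[B,B+r]$, the mass is exactly $r$.
- If it lies in $[B+r-g,B]$ or $[B+r,P-1]$, the window contains a whole block of $r$ ones.
- If it lies in $[0,B+r-g]$, the mass is at least $g-(1-\beta)\min(g,B-r)=r$.

So $\min\bar c=r$. The support of $c$ lies in $[0,P+r-2]$, and only the classes $0,\dots,r-2$ can meet it twice. Their windows start in $[B+1,B+r-1]$ and have mass $r$. Thus $d^{(r)}$ is balanced.

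Let $\varphi^{(r)}=\Phi_{d^{(r)}}$. Counting pairs gives $\varphi_j^{(r)}=(B+r-j)_+$ for $j\ge B$, and
$$\varphi_j^{(r)}=B+r-j-2(1-\beta)\big(B-\max(r,j)\big)+(1-\beta)^2(B-r-j)_+\qquad(0\le j\le B).$$
The last expression is convex in $j$. It equals $r$ at $j=B$ and $2r+\beta^2(B-r)$ at $j=0$.

We claim that $\beta^2(B-r)\le r(B-g)/g$. Note that
$$g(B-g)-r(B-r)=(g-r)(B-r-g).$$
If $B-r\ge g$, then $\beta=r/g$ and $r(B-r)\le g(B-g)$, which gives the claim. Otherwise $\beta=(B-g)/(B-r)$ and $g(B-g)\le r(B-r)$, which again gives it. Hence $\varphi^{(r)}_0\le rP/g$, and convexity yields
$$\varphi_j^{(r)}\le r(P-j)/g\qquad(0\le j\le B). \tag{14}$$

*Combining the families.* Summing second differences gives
$$h_j=\sum_{r=1}^{g-1}\omega_{B+r}(B+r-j)_+\qquad(j\ge B).$$
Consequently,
$$h=\sum_{r=1}^{g-1}\omega_{B+r}\varphi^{(r)}+\sum_{|j|<B}\alpha_je^{ij\xi}$$
with $\alpha_j=\alpha_{-j}$. By Lemma 3(a), all $\omega_{B+r}$ are nonnegative. By Eq.(14) and Lemma 3(c), for $0\le j<B$,
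$$\alpha_j\ge h_j-\frac{P-j}{g}\sum_rr\,\omega_{B+r}=h_j-\frac{P-j}{g}h_B\ge0.$$
Lemma 2, Eq.(13) and $b_0=0$ now give $\Delta(h)\ge0$. This proves Eq.(12).

*Deduction of Eq.(8).* Write $t^\nu=DG_\nu+G_\nu'$ with $\deg G_\nu'<N$. The binomial weights in Eq.(8) are the Fourier coefficients of $t^\nu$. The term $G_\nu'$ contributes nothing, since $a_l=a_l^\circ$ for $|l|\le N$. Thus $e_\nu=\Delta(G_\nu)$. This is nonnegative by Eq.(12), because $G_\nu$ has nonnegative coefficients in $t$.

*Equality.* If $\nu>N\ge1$, the zeros of $D$ are positive, so all coefficients of $G_\nu$ of degree at most $\nu-N$ are positive. Then $e_\nu=0$ forces $\Delta$ to vanish on every polynomial of degree at most $\nu-N$. Dividing $\cos l\xi$ by $D$ gives
$$a_l+a_{-l}=2a_l^\circ\qquad(|l|\le\nu).$$
The right side is zero for $N<|l|<P-N$, and each $a_l$ is nonnegative. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

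(i) Since $\|A\|_F^2=M\mu$ and $\operatorname{tr}XA=\mu$, the Cauchy–Schwarz inequality gives $\|X\|_F^2\ge\mu/M$. Equality holds only for $X=A^*/M$. The sequence $a_l$ is bounded, so Eq.(7) can be rearranged as
$$J_G-\kappa\sum_{|k|\le N}\Lambda_k=\sigma^2\Big(\|X\|_F^2-\frac\mu M\Big)+\kappa\sum_\nu\gamma_\nu e_\nu\ \ge\ 0. \tag{15}$$

For $0\le N'\le N$, project the output of $X$ onto the frequencies $|k|\le N'$ in the last coordinate. The resulting operator is unbiased for that smaller space. Applying Eq.(15) to it, and then Ky Fan's inequality, gives
$$\sum_{i\le\kappa(2N'+1)}\theta_i\ge\kappa\sum_{|k|\le N'}\Lambda_k.$$
By Lemma 3(b), $\Lambda_k=\Lambda_{-k}$ is nonincreasing in $|k|$. Thus Eq.(4) holds at $i=\kappa(2N'+1)$, and trivially at $i=0$. Between consecutive such indices, its right side is affine in $i$ and its left side is concave. Hence it holds for all $i$.

(ii) Since $R\ge2N$, Eq.(5) implies $A^*A=MI$. So $X=A^*/M$ is unbiased, and
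$$C=\frac{\sigma^2}MI+\sum_l\lambda_l(XV_l)(XV_l)^*.$$

Suppose that $R<P-1$. Then $XV_l=0$ for $N<|l|\le\nu^*$, and $\lambda_l=0$ for $|l|>\nu^*$. Since $P-N>\nu^*$, the operator $C$ acts on frequency $k$ as multiplication by $\sigma^2/M+\lambda_k=\Lambda_k$.

Suppose that $R=P-1$. The ranges of $V_0,\dots,V_{P-1}$ are then mutually orthogonal and fill $\mathbb C^M$. The range of $V_P$ is orthogonal to those of $V_1,\dots,V_{P-1}$. Hence $V_P=V_0\Omega$ for a unitary $\Omega$, and $V_{l+P}=V_l\Omega$ for all $l$. It follows that $(XV_l)(XV_l)^*$ is the projection onto frequency $k$ when $l\equiv k\pmod P$ with $|k|\le N$, and is zero otherwise. Again $C$ acts on frequency $k$ as multiplication by $\Lambda_k$.

The equidistant design satisfies Eq.(5) by discrete orthogonality.

(iii) Sufficiency follows from (ii). Conversely, equality in Eq.(15) with $\sigma^2>0$ forces $X=A^*/M$, and hence $A^*A=MI$. This is Eq.(5) for $j\le2N$.

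Equality also forces $e_\nu=0$ whenever $\gamma_\nu>0$. By Lemma 1, $V_k^*V_l=0$ for $|k|\le N$ and $N<l\le\min(\nu^*,P-N-1)$. The differences $l-k$ cover all remaining $j\le R$. ∎

For $L=1$ we have $V_0^*V_j=\sum_me^{ijx_m}$, which gives the condition in Corollary 1. If these sums vanish for $1\le j<M$, Newton's identities show that the numbers $e^{ix_m}$ are the roots of $z^M-z_0$ for some $z_0$. ∎

### A.5 Proof of Corollary 2

For $C\ge0$ with eigenvalues $\theta_i$, put
$$|||C|||=\Big(E\Big(\sum_i\theta_i\zeta_i\Big)^p\Big)^{1/p}.$$
This is a unitarily invariant norm. A centered circular Gaussian vector with covariance $C$ has $2p$-th norm moment $|||C|||^p$. Theorem 1(ii) therefore gives attainment.

For the lower bound, give $f$ a centered circular Gaussian prior with covariance $\tau I$. Each sample point is a function of earlier observations. Hence the likelihood is the Gaussian density with mean $Af$ and covariance $Q$ at the points actually chosen. The posterior is Gaussian with covariance
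$$C_\tau=(A^*Q^{-1}A+\tau^{-1}I)^{-1}.$$
By symmetry of the posterior and convexity of the loss, the posterior expected loss is at least $|||C_\tau|||^p$. So the worst-case risk is at least $\sup_\tau\min|||C_\tau|||^p$, where the minimum is over designs.

These functions are continuous on the compact set of designs and increase with $\tau$. Thus the supremum and the minimum can be interchanged. The supremum over $\tau$ is infinite if $A$ is not injective. Otherwise it is $|||(A^*Q^{-1}A)^{-1}|||^p$. This matrix is the error covariance of the unbiased operator $(A^*Q^{-1}A)^{-1}A^*Q^{-1}$, so Theorem 1(i) completes the proof. ∎

### A.6 Proof of Proposition 1

(a) For $M$ equidistant points, $a_{\pm M}=1$ for every unbiased $X$. Hence $J_G\ge1$. Now use $M'=M-N-1\ge2N+2$ equidistant points, and ignore the other observations. Since $M\equiv N+1\pmod{M'}$, least squares gives $a_{\pm M}=0$ and $J_G=\sigma^2\mu/M'$. This is less than $1$ for small $\sigma^2$.

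(b) Here $X=A^{-1}$ and $J_G=\operatorname{tr}((AA^*)^{-1}Q)$. Every design with $A^*A=MI$ thus has the same error, $\sigma^2+\rho(0)^2$. It suffices to find one such design that is not a local minimum.

Let $w_l=2N_l+1$, and let $D_l$ be the Dirichlet kernel of order $N_l$. Start with the grid $(2\pi i/w_1,2\pi j/w_2)$ and shift the column $i=1$ by $z$ in the second coordinate. We still have $AA^*=MI$. Put
$$\Psi(z)=\sum_{j\bmod w_2}(D_2\rho)(z+2\pi j/w_2).$$
Now move the point $(0,0)$ in the first coordinate. Since $\operatorname{tr}Q$ is constant, the derivative of $J_G$ is
$$\frac2{M^2}\sum_{i\bmod w_1}(D_1'\rho)(2\pi i/w_1)\,\Psi(z\mathbf 1_{i=1})=\frac2{M^2}(D_1'\rho)(2\pi/w_1)\big(\Psi(z)-\Psi(0)\big),$$
where the equality uses that $D_1'\rho$ is odd.

The factor $(D_1'\rho)(2\pi/w_1)$ is nonzero, because this zero of $D_1$ is simple and $\rho>0$. All Fourier coefficients of $\rho$ are positive, so $\Psi$ has a positive coefficient at frequency $w_2$ and is not constant. Hence the derivative is nonzero for some $z$. ∎
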